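\documentclass[10pt,journal,a4paper,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{AS}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{On the Optimal Rate per Synchronization Step of Gradient Exchange over a General Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider peers that minimize a sum of smooth, $\ell_2$-regularized convex losses by means of two kinds of steps. In a cheap step, each peer receives the loss gradients of its graph neighbors, with bounded errors. In an expensive step, all peers synchronize without error. We determine how many synchronizations the graph saves. For every graph and every condition number $\kappa$, the best dimension-free contraction factor per synchronization is exactly $(\sqrt\chi-1)/(\sqrt\chi+1)$, where $\chi\in[1,\kappa]$ is the value of an explicit semidefinite program. A primal solution gives an algorithm that averages one vector per synchronization and has a residual error proportional to the measurement error. A dual solution gives a matching lower bound, which covers randomized algorithms and adaptive triggers. In particular, a graph whose average degree $d$ is below half the number of peers saves a factor of order at most $(d+1)^{1/4}$, and Ramanujan graphs attain this order.
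\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, inexact algorithms, lower bounds, semidefinite programming
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{xchanging} gradients is a simple way to run a first-order method without a central controller. Each peer keeps a replica of the decision variable and moves it according to the gradients that it hears. Ranaweera \emph{et al.}~\cite{source} analyze such a scheme with two kinds of steps: cheap gradient exchanges with bounded errors (\texttt{IndComp}), and expensive error-free synchronizations (\texttt{IntSync}). Their aim is to use few steps of the second kind.

The main analysis in~\cite{source} is for a complete graph. On a general graph, a peer hears only its neighbors, and the Appendix of~\cite{source} treats the missing gradients as further errors. This requires globally bounded gradients, which no strongly convex function on $\R^n$ has. Even if the bound is imposed only along the iterates, the guaranteed residual error does not vanish with the measurement error. It is thus not known whether the gradients of the neighbors save any synchronizations.

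The two extreme graphs are understood. On the complete graph with exact measurements, no synchronization is needed. Without edges, order $\sqrt\kappa$ synchronizations per digit of accuracy are necessary~\cite{AS}, where $\kappa$ is the condition number, and Peaceman--Rachford splitting attains the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$~\cite{GB,PW}. Work on other graphs concerns different links. Semi-decentralized methods~\cite{PGA,PISCO} gossip the replicas themselves between global averages, and come with upper bounds in terms of the spectral gap. The lower bounds of~\cite{Scaman} allow arbitrary messages and count all rounds. Like those of~\cite{AS}, they split Nesterov's chain function~\cite{Nesterov} between two groups of peers. We shall see that this construction can be polynomially loose in our setting.

In this paper, we ask how many \texttt{IntSync} steps a given graph saves when \texttt{IndComp} steps are free. The answer is that $\kappa$ is replaced by a number $\chi$, the best condition number attainable for one explicit $N\times N$ matrix by a preconditioner with the sparsity pattern of the graph. The contraction factor $(\sqrt\chi-1)/(\sqrt\chi+1)$ can be approached (Proposition~\ref{prop:upper}) and cannot be improved (Proposition~\ref{prop:lower}), for every graph and every $\kappa$. We then relate $\chi$ to degrees and eigenvalues (Proposition~\ref{prop:graph}). In our model the links carry the gradients of the losses, and the known quadratic regularizer is applied locally; Remark~\ref{rem:ridge} explains why. Without strong convexity this distinction disappears, and $\chi$ still determines the answer up to a logarithm (Proposition~\ref{prop:convex}).

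Several ingredients are borrowed. Optimal sparse preconditioners go back to~\cite{GR}, and the choice of a metric for splitting methods is studied in~\cite{GB}. The dual of our program is a relative of the Lov\'asz number~\cite{Lovasz} and of its bipartite versions~\cite{Haemers,LPV}. Random rotations and flat regions are used in lower bounds as in~\cite{WS}. To our knowledge, the conversion of a dual solution into a hard instance, and hence the optimality of the preconditioned rate among all algorithms, is new.

\section{Problem Formulation}\label{sec:model}
Let $\G$ be an undirected graph, not necessarily connected, on the peers $\mathcal N=\{1,\ldots,N\}$, $N\ge2$. Write $i\simeq j$ if $i=j$ or if $i$ and $j$ are adjacent. The peers seek the solution $x^\star\in\R^n$ of
\begin{equation}\label{eq:problem}
\text{minimize}\quad \textstyle f(x)=\sum_{i=1}^N f_i(x).
\end{equation}
\begin{assumption}\label{as:f}
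Each $f_i$ is $\ell$-strongly convex and $L$-smooth, with $0<\ell<L$. Equivalently, $f_i=\phi_i+\frac\ell2\|\cdot\|^2$, where the loss $\phi_i$ is convex and $\Lambda$-smooth, $\Lambda=L-\ell$. We put $\kappa=L/\ell$.
\end{assumption}
\begin{assumption}\label{as:link}
In an \texttt{IndComp} step, each peer $i$ chooses a point $x_i$. It observes $\phi_i(x_i)$, $h_{ii}=\nabla\phi_i(x_i)$, and, for each neighbor~$j$,
\begin{equation}
h_{ij}=\nabla\phi_j(x_j)+\epsilon_{ij},\qquad\|\epsilon_{ij}\|\le\epsilon .
\end{equation}
The errors are otherwise arbitrary.
\end{assumption}

An \texttt{IntSync} step involves all peers and is error free. Our algorithm uses it to average one vector per peer. The lower bound allows much more: any peer may trigger the step at any time, and all peers then learn everything that any peer has observed.

An \emph{algorithm} is any measurable protocol built from these two steps, at the end of which a designated peer outputs a point $\hat x$. The peers know $\G,\ell,L,\epsilon$, a bound $R\ge\|x^\star\|$, and a common random seed. We require only that the number of steps be at most $T$, and that the chosen points and the output have norm at most $B$. Here $T$ and $B$ are arbitrary constants that do not depend on $n$. The points need not lie in the span of the observed gradients.

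\begin{remark}\label{rem:ridge}
In~\cite{source} the links carry $\nabla f_j(x_j)=\nabla\phi_j(x_j)+\ell x_j$. This map is onto. An unrestricted algorithm could therefore send any message by moving $x_j$ far enough, and the graph would become an ordinary relaying network as in~\cite{Scaman}. Keeping the term $\ell x_j$ off the links excludes this use. Proposition~\ref{prop:lower} also holds for links that carry $\nabla f_j(x_j)$, provided that $\ell B\le\epsilon/2$. Indeed, its proof uses errors of norm at most $\epsilon/2$, and $-\ell x_j$ can be added to them.
\end{remark}

\section{Algorithm Development}
We first identify the quantity that governs the rate. Norms and inner products of matrices are those of Frobenius.

\subsection{A Condition Number for the Graph}
Stack the replicas as the rows of $\bx\in\R^{N\times n}$. Let $\bg(\bx)$ have rows $g_i=\nabla\phi_i(x_i)$, and let $\bz(\bx)=\Lambda\bx-\bg(\bx)$, with rows $z_i$. Cocoercivity of $\nabla\phi_i$~\cite[Th.~2.1.5]{Nesterov} says that
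\begin{equation}\label{eq:mono}
\ip{\bg(\bx)-\bg(\bx')}{\bz(\bx)-\bz(\bx')}\ge0 .
\end{equation}
Put $\Pi=\one\one\tran/N$. Let $\bx^\star$ have all rows equal to $x^\star$, and let $\bg^\star=\bg(\bx^\star)$ and $\bz^\star=\bz(\bx^\star)$. The optimality condition $\Pi\bg^\star=-\ell\bx^\star$ takes the form
\begin{equation}\label{eq:opt}
\bz^\star+H\bg^\star=0,\qquad H=I+(\kappa-1)\Pi .
\end{equation}
Multiplying $\bg$ by $H$ requires an \texttt{IntSync} step. An \texttt{IndComp} step multiplies it, up to errors, by any matrix in
\[
\mathcal W=\{W=W\tran:\ W_{ij}=0\text{ unless }i\simeq j\}.
\]
This suggests the definitions
\begin{align}
\chi&=\min\{t:\ H\preceq W\preceq tH\text{ for some }W\in\mathcal W\},\label{eq:chi}\\
q&=(\sqrt\chi-1)/(\sqrt\chi+1).\label{eq:q}
\end{align}
The choice $W=\kappa I$ shows that $1\le\chi\le\kappa$. The minimum is attained, by compactness.

\subsection{The Algorithm and Its Rate of Convergence}
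Let $W$ be optimal in~\eqref{eq:chi} and put $M=W/\sqrt\chi$. Denote the extreme eigenvalues of $M$ by $\mu_-\le\mu_+$, and set
\[
\gamma=\frac1{1+\mu_+},\qquad \nu=\frac{\gamma}{1+1/\mu_-}.
\]
Since $\mu_-\ge\kappa^{-1/2}$ and $\mu_+\le\kappa^{3/2}$, we have $1/\nu\le4\kappa^2$. An \texttt{IndComp} step gives peer $i$ the current values of $g_i$, $z_i$, and $h_i=\sum_{j\simeq i}M_{ij}h_{ij}$. Between synchronizations, the peers solve approximately a sparse version $\bz+M\bg=\mathbf r$ of~\eqref{eq:opt}. Each synchronization corrects the right-hand side $\mathbf r$.

\begin{algorithm}[h]
\caption{Preconditioned \texttt{IndComp}--\texttt{IntSync}}\label{alg}
\begin{algorithmic}[1]
\Require $M$, $q$, $K$, and $x_i=0$ for all $i\in\mathcal N$
\State \texttt{IndComp}; store $g_i,z_i,h_i$ with superscripts $(0)$ and $(1)$
\For{$s=1,2,\ldots$}
\State \texttt{IntSync}: $\bar g\gets\frac1N\sum_j g_j^{(s)}$, \ $\hat x^{(s)}\gets-\bar g/\ell$
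\State $r_i\gets(1+q^2)h_i^{(s)}+q^2\big(z_i^{(s-1)}-h_i^{(s-1)}\big)$
\Statex \hspace{18mm}${}-(1-q^2)\big(g_i^{(s)}+(\kappa-1)\bar g\big)$
\For{$k=1,\ldots,K$}
\State $x_i\gets x_i-(\gamma/\Lambda)(z_i+h_i-r_i)$
\State \texttt{IndComp}: update $g_i,z_i,h_i$
\EndFor
\State store $g_i,z_i,h_i$ with superscript $(s+1)$
\EndFor
\end{algorithmic}
\end{algorithm}

The outer recursion uses the parameters of Polyak's heavy ball method~\cite{Polyak}, and the reflected term $z_i-h_i$ is of Peaceman--Rachford type. Unlike Peaceman--Rachford splitting in the metric $M$, it does not require the peers to solve a global linear system.

\begin{prop}\label{prop:upper}
Let \textbf{AS}~\ref{as:f} and \textbf{AS}~\ref{as:link} hold, let $\rho\in(q,1)$, and let $K\ge\frac2\nu\ln\frac{8}{\sqrt\nu(\rho-q)^2}$. After $s$ \texttt{IntSync} steps of Algorithm~\ref{alg}, all peers hold the same point $\hat x^{(s)}$, and
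\begin{equation}\label{eq:upper}
\|\hat x^{(s)}-x^\star\|\le\frac1{(\rho-q)^2}\Big(\frac{3\kappa}{\nu}\rho^s\|x^\star\|+\frac{20\sqrt N\epsilon}{\nu^3\ell}\Big).
\end{equation}
\end{prop}

No bound on the gradients or on their dissimilarity is assumed. The proof uses one lemma for each loop; both are proved in the \emph{Appendix}. Put $\bar\epsilon=N\mu_+\epsilon$. The rows of $M$ have $\ell_1$-norm at most $\sqrt N\mu_+$, so the matrix $\mathbf h$ with rows $h_i$ satisfies $\|\mathbf h-M\bg\|\le\bar\epsilon$.

\begin{lemma}\label{lem:inner}
Let $\bp_k$ be the value of $\bz+M\bg-\mathbf r$ after $k$ passes of the inner loop, and let $\theta=\nu^{-1/2}e^{-\nu K/2}$. Then
\[
\|M^{-1/2}\bp_K\|\le\theta\|M^{-1/2}\bp_0\|+4\nu^{-3/2}\bar\epsilon .
\]
\end{lemma}

\begin{lemma}\label{lem:outer}
Let $-I\preceq C\preceq I$. Suppose that $U_s,V_s\in\R^{N\times n}$ vanish for $s<0$, that $\|V_s\|\le\|U_s\|$, and that for $s\ge-1$
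\begin{equation}\label{eq:rec}
U_{s+1}=-qC(U_s+V_s)-q^2V_{s-1}+\Delta_{s+1}.
\end{equation}
Then $\|U_s\|\le\sum_{t=0}^s(s-t+1)q^{s-t}\|\Delta_t\|$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $s\ge0$, put $\tilde\bg_s=\bg^{(s)}-\bg^\star$, $\tilde\bz_s=\bz^{(s)}-\bz^\star$, and
\[
U_s=M^{-1/2}(M\tilde\bg_s+\tilde\bz_s),\quad V_s=M^{-1/2}(M\tilde\bg_s-\tilde\bz_s).
\]
By~\eqref{eq:mono}, $\|V_s\|\le\|U_s\|$. Since $\sqrt\chi=(1+q)/(1-q)$, the eigenvalues of $(1-q^2)M^{-1/2}HM^{-1/2}$ lie between $(1-q)^2$ and $(1+q)^2$. This matrix therefore equals $(1+q^2)I+2qC$ for some $-I\preceq C\preceq I$. Define $\Delta_s$ by~\eqref{eq:rec}. Since $U_1=U_0$, we have $\|\Delta_0\|,\|\Delta_1\|\le3\|U_0\|$.

Consider iteration $s\ge1$. By~\eqref{eq:opt}, step~4 would return $\bz^\star+M\bg^\star$ if its inputs were exact and taken at $\bx^\star$. Subtracting this identity gives
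\[
M^{-1/2}(\mathbf r-\bz^\star-M\bg^\star)=-qC(U_s+V_s)-q^2V_{s-1}+\mathbf e,
\]
with $\|\mathbf e\|\le3\nu^{-1/2}\bar\epsilon$. Hence $\Delta_{s+1}=M^{-1/2}\bp_K+\mathbf e$ and $\|M^{-1/2}\bp_0\|\le3\|U_s\|+\|U_{s-1}\|+\|\mathbf e\|$. The choice of $K$ gives $\theta\le(\rho-q)^2/8$. Lemma~\ref{lem:inner} and $\mu_+\le1/\nu$ now yield
\begin{equation}\label{eq:Delta}
\|\Delta_{s+1}\|\le\tfrac18(\rho-q)^2\big(3\|U_s\|+\|U_{s-1}\|\big)+\epsilon_1,
\end{equation}
where $\epsilon_1=10N\nu^{-5/2}\epsilon$.

Let $c_1=3\|U_0\|/(\rho-q)^2$ and $c_2=2\epsilon_1/(\rho-q)^2$. We show by induction that $\|U_s\|\le c_1\rho^s+c_2$. If this holds for all indices below $s$, then~\eqref{eq:Delta} and the bounds on $\Delta_0,\Delta_1$ give
\[
\|\Delta_t\|\le(1-q/\rho)^2(c_1\rho^t+c_2),\qquad 0\le t\le s .
\]
Lemma~\ref{lem:outer} completes the induction, because
\[
\textstyle\sum_{j\ge0}(j+1)q^j\le\sum_{j\ge0}(j+1)(q/\rho)^j=(1-q/\rho)^{-2}.
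\]

Finally, $\sqrt N\ell\|\hat x^{(s)}-x^\star\|=\|\Pi\tilde\bg_s\|\le\mu_-^{-1/2}\|U_s\|$. By~\eqref{eq:mono}, the maps $\bg$ and $\bz$ are $\Lambda$-Lipschitz, so
\[
\|U_0\|\le\mu_-^{-1/2}(1+\mu_+)\Lambda\sqrt N\|x^\star\|.
\]
Since $(1+\mu_+)/\mu_-\le1/\nu$, inequality~\eqref{eq:upper} follows.
\end{proof}

The same Lipschitz property bounds all replicas, over any fixed number of steps, independently of $n$. Thus Algorithm~\ref{alg}, stopped after $s$ synchronizations, is an algorithm in the sense of \S\ref{sec:model}.

\begin{remark}\label{rem:cheap}
The number of \texttt{IndComp} steps can be kept close to that of gradient descent. The proof above uses only feasibility in~\eqref{eq:chi}. Let $W$ be optimal and $\omega=\one\tran W\one/N\ge\kappa$. Splitting a vector along $\one$ and $\one^\perp$ gives $\frac\omega2\Pi-\chi I\preceq W\preceq2\omega\Pi+2\chi I$. Hence $W'=(2\kappa/\omega)W+3\chi I$ satisfies
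\[
H\preceq\kappa\Pi+\chi I\preceq W'\preceq4\kappa\Pi+7\chi I\preceq11\chi H .
\]
Using $(W',11\chi)$ in place of $(W,\chi)$ gives $1/\nu=O(\kappa/\sqrt\chi)$. With $\rho=(1+q)/2$, each digit of accuracy above the residual error then costs $O(\sqrt\chi)$ \texttt{IntSync} steps and $O(\kappa\ln(2\kappa))$ \texttt{IndComp} steps.
\end{remark}

\subsection{Optimality of the Rate}
\begin{prop}\label{prop:lower}
Let $\epsilon>0$, $R>0$, and $\eta\in(0,1)$. For every algorithm that uses at most $S$ \texttt{IntSync} steps, there are a dimension $n$, functions satisfying \textbf{AS}~\ref{as:f} with $\|x^\star\|\le R$, and errors satisfying \textbf{AS}~\ref{as:link}, such that
\begin{equation}\label{eq:lower}
\|\hat x-x^\star\|\ge(1-\eta)\,q^{S+1}R
\end{equation}
with probability at least $1-\eta$.
\end{prop}

Consequently, a guarantee $\|\hat x-x^\star\|\le c\,(\rho^SR+\epsilon)$, with $c$ independent of $S$, $\epsilon$, and $n$, is achievable for every $\rho>q$ and for no $\rho<q$. In this sense $q$ is the exact optimal rate.

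The hard instance comes from the dual of~\eqref{eq:chi}. Call two $N\times N$ matrices $P,Q\succeq0$ \emph{matched} if $P_{ij}=Q_{ij}$ whenever $i\simeq j$. They are the Gram matrices of two families of vectors that have the same lengths, and the same angles along every edge. The next two lemmas are proved in the \emph{Appendix}.

\begin{lemma}\label{lem:dual}
Every matched pair satisfies $\ip HP\le\chi\ip HQ$. There is a nonzero matched pair with
\begin{equation}\label{eq:slack}
(HP)_{ii}=\chi\,(HQ)_{ii}\quad\text{for all }i\in\mathcal N .
\end{equation}
\end{lemma}

Given a matched pair, choose $a_i\in\R^N\times\{0\}$ and $b_i\in\{0\}\times\R^N$ with Gram matrices $P$ and $Q$. Put $w_i=P_{ii}=Q_{ii}$, and let a bar denote the average over $i$. We work with square-summable sequences of blocks in $\R^{2N}$. The sequence $a\otimes e_m$ has $a$ in block $m\ge1$ and zeros elsewhere, and $a\otimes e_0=0$. For $m\ge1$, define
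\[
v_{i,m}=\tfrac12(b_i+a_i)\otimes e_{m-1}+\tfrac12(b_i-a_i)\otimes e_m .
\]
We call $m$ the level of $v_{i,m}$. Vectors whose levels differ by at least two are orthogonal, and
\begin{equation}\label{eq:gram}
\begin{aligned}
\ip{v_{i,m}}{v_{j,m}}&=\tfrac12(P+Q)_{ij},&&m\ge2,\\
\ip{v_{i,m}}{v_{j,m+1}}&=\tfrac14(Q-P)_{ij},&&m\ge1.
\end{aligned}
\end{equation}
The last expression vanishes when $i\simeq j$. Thus nothing that a peer hears from its neighbors on one level helps it to reach the next.

Let $u_{i,m}=v_{i,m}/\sqrt{w_i}$, with $u_{i,m}=0$ if $w_i=0$. For $J\ge S+2$, $\delta>0$, and $t_i\in\R$, define
\begin{multline}\label{eq:hard}
\phi_i(x)=\frac\Lambda2\big(\ip{u_{i,1}}x-t_i\big)^2\\
+\frac\Lambda2\sum_{m=2}^J\big(|\ip{u_{i,m}}x|-\delta\big)_+^2 .
\end{multline}
For fixed $i$, the vectors $u_{i,m}$ are orthogonal and have norm at most one. So $\phi_i$ is convex and $\Lambda$-smooth. It depends only on the first $J$ blocks, which we identify with $\R^{2NJ}$.

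\begin{lemma}\label{lem:hide}
Suppose that problem~\eqref{eq:problem} with the losses~\eqref{eq:hard} has a solution of norm at most $R$. Let $y\in\R^{2NJ}$ be a unit vector that vanishes in blocks $1,\ldots,S+1$. Let $\Gamma:\R^{2NJ}\to\R^n$ be a uniformly random linear isometry. Run any algorithm with at most $S$ \texttt{IntSync} steps on the losses $\phi_i(\Gamma\tran\cdot)$. If $\epsilon>0$, there is a rule producing errors of norm at most $\epsilon/2$ under which
\[
\Pr\big(|\ip{\Gamma y}{\hat x}|>\delta\big)\to0\quad\text{as }n\to\infty .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $\chi>1$. Take a nonzero matched pair satisfying~\eqref{eq:slack}. Then $\ip HP=\chi\ip HQ>\tr Q=\tr P$, so $\bar a\ne0$. Put
\[
\textstyle x^\circ=c\sum_{m\ge1}q^m\bar v_m .
\]
Block $m$ of $x^\circ$ equals $\frac12cq^m\big((1+q)\bar b-(1-q)\bar a\big)$. Since $\bar a\perp\bar b$, we can choose $c>0$ so that $\|x^\circ\|=(1-\eta/2)R$. The blocks $m\ge S+2$ of $x^\circ$ have total norm $q^{S+1}\|x^\circ\|$.

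We next show that $x^\circ$ is almost optimal. For $m\ge2$, equation~\eqref{eq:gram} gives
\begin{multline*}
(\kappa-1)\ip{v_{i,m}}{x^\circ}+cq^mw_i\\
=cq^m\Big(\tfrac12H(P+Q)+\tfrac14(q+q^{-1})H(Q-P)\Big)_{ii}.
\end{multline*}
The right-hand side is zero, by~\eqref{eq:slack} and the identity $q+q^{-1}=2(\chi+1)/(\chi-1)$. Since $\Lambda=(\kappa-1)\ell$, this means that
\[
\Lambda\ip{u_{i,m}}{x^\circ}u_{i,m}=-\ell cq^mv_{i,m},\qquad m\ge2 .
\]
Choose $t_i$ so that $\Lambda(\ip{u_{i,1}}{x^\circ}-t_i)u_{i,1}=-\ell cq\,v_{i,1}$. Then $\nabla\phi_i(x^\circ)$ is within $\Lambda\delta\sqrt J$ of $-\ell c\sum_{m\le J}q^mv_{i,m}$. Therefore
\[
\textstyle\frac1N\|\nabla f(x^\circ)\|\le\Lambda\delta\sqrt J+\ell c\,\big\|\sum_{m>J}q^m\bar v_m\big\| .
\]

Take $\delta=1/J$. The minimizer $x^J$ of $f$ lies in $\R^{2NJ}$, and strong convexity gives $x^J\to x^\circ$ as $J\to\infty$. Let $y$ be the normalized part of $x^J$ in the blocks $m\ge S+2$. For large $J$,
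\[
\|x^J\|\le R,\qquad\ip y{x^J}-\delta\ge(1-\eta)q^{S+1}R .
\]
Fix such a $J$. By Lemma~\ref{lem:hide} and averaging over $\Gamma$, for large $n$ there is a fixed $\Gamma$ such that $|\ip{\Gamma y}{\hat x}|\le\delta$ with probability at least $1-\eta$ over the seed. The solution of that instance is $x^\star=\Gamma x^J$. Now $\|\hat x-x^\star\|\ge\ip{\Gamma y}{x^\star-\hat x}$ gives~\eqref{eq:lower}.
\end{proof}

\subsection{Dependence on the Graph}
Write $\chi=1+\sigma(\kappa-1)$, where $\sigma\in[0,1]$ may depend on $\kappa$. When $\chi$ is large, the graph divides the number of synchronizations per digit by about $1/\sqrt\sigma$. The following estimates are proved in the \emph{Appendix}.

\begin{prop}\label{prop:graph}
For every $\kappa>1$ the following hold.
\begin{enumerate}
\item If $\G$ has average degree $d$, then
\[
\sigma\ge\frac{1-(d+1)/N}{\sqrt{2(d+1)}} .
\]
\item If $\G$ is $d$-regular, $d\ge1$, with adjacency eigenvalues $d=\lambda_1\ge\cdots\ge\lambda_N$, then
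\[
\sigma\le\frac{\lambda_2-\lambda_N}{d-\lambda_N}.
\]
Equality holds if $\G$ is vertex- and edge-transitive.
\item If no edge joins two disjoint sets of $k_1\ge1$ and $k_2\ge1$ peers, then $\sigma\ge4k_1k_2/(N(k_1+k_2))$.
\item The complete graph has $\sigma=0$. Removing a nonempty matching from it gives $\sigma=2/N$. The edgeless graph has $\sigma=1$.
\end{enumerate}
\end{prop}

By Part~1, if $d+1\le N/2$, then $1/\sqrt\sigma\le(8(d+1))^{1/4}$. Nonbipartite Ramanujan graphs~\cite{LPS} have $|\lambda_2|,|\lambda_N|\le2\sqrt{d-1}$, so Part~2 gives $1/\sqrt\sigma\ge d^{1/4}/2$. The best possible saving is thus of the order of the fourth root of the degree.

Part~3 is what one obtains by splitting a chain function between two groups that cannot hear each other, as in~\cite{AS,Scaman}. In a random graph with edge probability $1/2$, a union bound shows that, with high probability, all such pairs of groups have $\min(k_1,k_2)=O(\ln N)$. The bound of Part~3 is then $O(N^{-1}\ln N)$, whereas $\sigma=\Omega(N^{-1/2})$ by Part~1.

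\section{Numerical Results}
Table~\ref{tab} lists the optimal number $\ln10/\ln(1/q)$ of \texttt{IntSync} steps per decimal digit of accuracy for several graphs. The entries are evaluations of the equalities in Proposition~\ref{prop:graph}, and no simulation is involved. The Paley graph needs fewer than half as many synchronizations as the tripartite graph, although it has fewer edges. A single missing edge already forces about six synchronizations per digit.

\begin{table}[h]
\centering
\caption{Optimal rates for $N=729$ and $\kappa=10^4+1$}\label{tab}
\begin{tabular}{lrcr}
\hline
Graph & Degree & $\sigma$ & Steps per digit\\
\hline
Edgeless & 0 & $1$ & 115.1\\
Hamming graph on $\{0,1,2\}^6$ & 12 & $5/6$ & 105.1\\
Rook's graph, $27\times27$ & 52 & $1/2$ & 81.4\\
Paley graph & 364 & $1/14$ & 30.8\\
Balanced complete tripartite & 486 & $1/3$ & 66.5\\
Complete, one edge removed & $\ge727$ & $2/729$ & 6.1\\
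\hline
\end{tabular}
\end{table}

\section{Conclusion}
The optimal rate per synchronization of gradient exchange between neighbors has been determined for every graph. One semidefinite program supplies both the weights of an optimal algorithm and the worst-case losses. The lower bound concerns high dimensions. We have not optimized the number of cheap steps, nor the coefficient of $\epsilon$ in~\eqref{eq:upper}, which is polynomial in $\kappa$ for $\rho=(1+q)/2$ but grows much faster in $\kappa$ than the coefficient obtained in~\cite{source} for the complete graph.

\appendix
\subsection{Proof of Lemma~\ref{lem:inner}}
Let $\ip{\cdot}{\cdot}_*=\ip{\cdot}{(I+M)^{-1}\cdot}$. Let $\dot\bg$ and $\dot\bz$ be the increments of $\bg$ and $\bz$ in one pass. The increments of $\Lambda\bx$ and $\bp$ are $\by=\dot\bz+\dot\bg$ and $\dot\bp=\dot\bz+M\dot\bg$. Put $\mathcal E=\|\dot\bz\|_*^2+\|M^{1/2}\dot\bg\|_*^2$. By~\eqref{eq:mono},
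\[
\ip{\by}{\dot\bp}_*=\mathcal E+\ip{\dot\bz}{\dot\bg}\ge\mathcal E .
\]
The Cauchy--Schwarz inequality in each eigenspace of $M$ gives $\|\dot\bp\|_*^2\le(1+\mu_+)\mathcal E$ and $\|\by\|_*^2\le(1+1/\mu_-)\mathcal E$. Hence
\[
\|\by-\gamma\dot\bp\|_*^2\le\|\by\|_*^2-\gamma\mathcal E\le(1-\nu)\|\by\|_*^2 .
\]
Step~6 says that $\by=-\gamma(\bp_k+\mathbf e)$ with $\|\mathbf e\|_*\le\bar\epsilon$. Thus $\by-\gamma\dot\bp=-\gamma(\bp_{k+1}+\mathbf e)$, and so
\[
\|\bp_{k+1}\|_*\le(1-\nu/2)\|\bp_k\|_*+2\bar\epsilon .
\]
It follows that $\|\bp_K\|_*\le e^{-\nu K/2}\|\bp_0\|_*+4\bar\epsilon/\nu$. To conclude, use $\|\bp\|_*\le\|M^{-1/2}\bp\|\le\nu^{-1/2}\|\bp\|_*$.

\subsection{Proof of Lemma~\ref{lem:outer}}
We use Halmos's dilation of the contraction $C$. Let $D=(I-C^2)^{1/2}$, which commutes with $C$. Starting from $Z_{-1}=E_{-1}=0$, define
\[
Z_{s+1}=q(DV_s-CZ_s),\qquad E_{s+1}=C(\Delta_{s+1}-qE_s).
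\]
We claim that $CU_s+qV_{s-1}=DZ_s+E_s$. This is trivial for $s=-1$. If it holds for $s$, then~\eqref{eq:rec} becomes
\[
U_{s+1}=-q(CV_s+DZ_s)+\Delta_{s+1}-qE_s .
\]
Multiplying by $C$ and adding $qV_s$ proves it for $s+1$.

The matrix $\left(\begin{smallmatrix}-C&-D\\D&-C\end{smallmatrix}\right)$ is orthogonal, and $\|V_s\|\le\|U_s\|$. Therefore $\omega_s=(\|U_s\|^2+\|Z_s\|^2)^{1/2}$ satisfies
\begin{align*}
\omega_{s+1}&\le q\omega_s+\|\Delta_{s+1}-qE_s\|\\
&\le\textstyle q\omega_s+\sum_{t=0}^{s+1}q^{s+1-t}\|\Delta_t\| .
\end{align*}
Iterating from $\omega_{-1}=0$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:dual}}
Let $W$ be optimal in~\eqref{eq:chi}. For a matched pair,
\[
\ip HP\le\ip WP=\ip WQ\le\chi\ip HQ .
\]
The program is strictly feasible, for example at $(W,t)=(2\kappa I,3\kappa)$. So there are optimal multipliers $P,Q\succeq0$ for the Lagrangian $t-\ip P{W-H}-\ip Q{tH-W}$. Stationarity in $t$ gives $\ip HQ=1$. Stationarity in $W\in\mathcal W$ says that $P$ and $Q$ are matched. Complementary slackness gives $WP=HP$ and $WQ=\chi HQ$. Finally,
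\[
\textstyle(WP-WQ)_{ii}=\sum_jW_{ij}(P-Q)_{ji}=0,
\]
because each term has a zero factor. This proves~\eqref{eq:slack}.

\subsection{Proof of Lemma~\ref{lem:hide}}
The loss gradient of peer $j$ has the form $\sum_{m\le J}c_m\Gamma u_{j,m}$, where $c_m$ is the derivative of the $m$th scalar function in~\eqref{eq:hard}. The error rule rounds every $c_m$ to a nearest multiple of $\epsilon/J$. The resulting error has norm at most $\epsilon/2$, and zero coefficients stay zero.

The \emph{record} of a run consists of its sequence of step types and all its rounded coefficients. There are at most $T$ steps, and all points have norm at most $B$. Hence the record belongs to a finite set $\mathcal T$ that does not depend on $n$, $\Gamma$, or the seed.

Let phase $p\in\{1,\ldots,S+1\}$ consist of the \texttt{IndComp} steps that are preceded by exactly $p-1$ \texttt{IntSync} steps. Fix the seed. For each $\tau\in\mathcal T$, define a \emph{mock run} whose step types are read from $\tau$. In phase $p$, the value and gradient that a peer observes of its own loss are computed from the terms $m\le p$ of~\eqref{eq:hard}. Each message from $j$ is $\sum_{m\le p}c_m\Gamma u_{j,m}$, with the coefficients read from $\tau$. Any point or output that is undefined or has norm above $B$ is replaced by zero.

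By induction over the steps, a point $x$ chosen by peer $i$ in phase $p$ of a mock run depends on $\Gamma$ only through its restriction to
\[
\mathcal V=\operatorname{span}\big(\{u_{j,m}:j\in\mathcal N,\,m<p\}\cup\{u_{j,p}:j\simeq i\}\big).
\]
For $m>p$, the vector $u_{i,m}$ is orthogonal to $\mathcal V$, by~\eqref{eq:gram}. Given the restriction, $\Gamma u_{i,m}$ is thus uniform on a sphere of radius at most one in a subspace of dimension at least $n-2NJ$. Chebyshev's inequality gives
\[
\Pr\big(|\ip{\Gamma u_{i,m}}x|>\delta\big)\le\frac{B^2}{(n-2NJ)\delta^2}.
\]
The same bound holds for $\ip{\Gamma y}{\hat x}$, since $y$ is orthogonal to all vectors of level at most $S+1$. Over all mock runs there are at most $|\mathcal T|(TNJ+1)$ such events. With probability tending to one, uniformly in the seed, none of them occurs.

Suppose that none occurs, and let $\tau$ be the record of the actual run. We claim that the actual run coincides with the mock run for $\tau$. If the two agree before a step of phase $p$, the peers choose the same points. At these points the terms $m>p$ of~\eqref{eq:hard} vanish, together with their derivatives. Hence the observations and messages of that step agree too. An \texttt{IntSync} step only pools earlier observations, so it preserves agreement. This proves the claim, and therefore $|\ip{\Gamma y}{\hat x}|\le\delta$.

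\subsection{Proof of Proposition~\ref{prop:graph}}
Matched matrices have equal traces. By Lemma~\ref{lem:dual}, a matched pair with $Q\one=0$ therefore satisfies
\begin{equation}\label{eq:cert}
\ip\Pi P\le\sigma\tr Q .
\end{equation}

\emph{Part 1.} We may assume that $\G$ is not complete. Let $A'$ be the adjacency matrix of its complement, $c=A'\one$, and $\zeta=\one\tran c=N(N-1-d)$. The matrix $Y=cc\tran/\zeta-A'$ satisfies $Y\one=0$. Write $Y=Y_+-Y_-$ for its decomposition into positive and negative parts. Then $P=cc\tran/\zeta+Y_-$ and $Q=Y_+$ differ by $A'$, so they are matched. Moreover, $Q\one=0$ and $\ip\Pi P=N-1-d$.

Put $t=\|c\|^2/\zeta\in[N-1-d,N]$. Exactly $N-c_i$ indices $j$ satisfy $j\simeq i$, and $c_j\le N$. Hence
\[
\textstyle c\tran A'c\ge\zeta^2-N\sum_ic_i(N-c_i)=\zeta^2-N\zeta(N-t).
\]
It follows that
\begin{align*}
\|Y\|^2&=t^2-2c\tran A'c/\zeta+\zeta\\
&\le(N-t)^2+N^2-\zeta\le2N(d+1).
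\end{align*}
Thus $\tr Q\le\sqrt N\|Y\|\le N\sqrt{2(d+1)}$, and~\eqref{eq:cert} applies.

\emph{Part 2.} Let $A$ be the adjacency matrix and $\sigma_0=(\lambda_2-\lambda_N)/(d-\lambda_N)$. The matrix
\[
W=I+(\kappa-1)(A-\lambda_NI)/(d-\lambda_N)
\]
has eigenvalue $\kappa$ on $\one$, and eigenvalues in $[1,1+\sigma_0(\kappa-1)]$ on $\one^\perp$. So $\sigma\le\sigma_0$.

Now let $\G$ be vertex- and edge-transitive. For $k=2,N$, let $F_k$ be the projector onto the $\lambda_k$-eigenspace of $A$ within $\one^\perp$, scaled to unit trace. It is invariant under automorphisms and satisfies $\ip A{F_k}=\lambda_k$. Its entries are therefore $1/N$ on the diagonal and $\lambda_k/(Nd)$ on the edges. Hence $P=\sigma_0\Pi+(1-\sigma_0)F_N$ and $Q=F_2$ are matched, and~\eqref{eq:cert} gives $\sigma\ge\sigma_0$.

\emph{Part 3.} Let $\one_1,\one_2$ be the indicator vectors of the two sets, and let $p_\pm=\one_1/k_1\pm\one_2/k_2$. Apply~\eqref{eq:cert} to $P=p_+p_+\tran$ and $Q=p_-p_-\tran$.

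\emph{Part 4.} For the complete graph, take $W=H$. If a matching with Laplacian $\mathcal L\preceq2I$ is removed, then $W=H+(\kappa-1)\mathcal L/N$ gives $\sigma\le2/N$, and Part~3 gives equality. For the edgeless graph, apply~\eqref{eq:cert} to $P=\Pi$ and $Q=(I-\Pi)/(N-1)$.

\subsection{Analysis without Strong Convexity}
Suppose now that the $f_i$ are only convex and $L$-smooth, and that $f$ has a minimizer of norm at most $R$. Then $\phi_i=f_i$ and $\Lambda=L$, and the links carry the full gradients, as in~\cite{source}.

\begin{prop}\label{prop:convex}
Let $0<\alpha\le LR^2$, and let $\chi$ be given by~\eqref{eq:chi} with $\kappa=1+LR^2/\alpha$. Consider the goal $f(\hat x)-\min f\le N\alpha$.
\begin{enumerate}
\item For sufficiently small $\epsilon>0$, independent of $n$, it is met with $O(\sqrt\chi\ln\kappa)$ \texttt{IntSync} steps.
\item For every $\epsilon>0$, an algorithm that meets it with probability at least $1/2$ on every instance needs $S\ge\sqrt{(\chi-1)/32}-2$ \texttt{IntSync} steps.
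\end{enumerate}
\end{prop}

\begin{proof}
For Part~1, run Algorithm~\ref{alg} with $\phi_i=f_i$, $\ell=\alpha/R^2$, and $\rho=(1+q)/2$. The regularized minimizer $x_\ell$ has norm at most $R$, and
\[
(f(\hat x)-\min f)/N\le\alpha/2+\kappa\ell\|\hat x-x_\ell\|^2/2 .
\]
So it suffices that $\|\hat x-x_\ell\|\le R/\sqrt\kappa$, and Proposition~\ref{prop:upper} applies.

For Part~2, we may assume $\chi\ge4$. Take a nonzero matched pair satisfying~\eqref{eq:slack}, scaled so that $\bar w=1$. Then
\[
1+(\kappa-1)\|\bar a\|^2=\chi\big(1+(\kappa-1)\|\bar b\|^2\big).
\]
Thus $\|\bar a\|^2\ge\sigma$ and $\beta=\|\bar b\|/\|\bar a\|\le1/2$. If $\bar b\ne0$, apply to each $a_i+b_i$ the hyperbolic rotation of the plane spanned by $\bar a,\bar b$ that sends $\bar a+\bar b$ to $\sqrt{1-\beta^2}\,\bar a$. It preserves $\ip{a_i}{a_j}-\ip{b_i}{b_j}$, and its squared operator norm is $(1+\beta)/(1-\beta)\le3$. We obtain a matched pair with $\bar b=0$ and $\|\bar a\|^2/\bar w\ge\sigma/4$.

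Use this pair in~\eqref{eq:hard} with $J=S+2$. Let $x^\star$ have $J$ equal blocks $R\bar a/(\sqrt J\|\bar a\|)$, and put $t_i=\ip{u_{i,1}}{x^\star}$. Since $\ip{v_{i,m}}{x^\star}=0$ for $2\le m\le J$, we have $f(x^\star)=0=\min f$. Let $y=\bar a\otimes e_J/\|\bar a\|$. Then $\sum_{m\le J}\bar v_m=-\frac12\|\bar a\|y$ and $\ip y{x^\star}=R/\sqrt J$. For $\delta=0$, the Cauchy--Schwarz inequality gives
\[
\frac{f(x)}N=\frac L{2N}\sum_{i,m}\ip{u_{i,m}}{x-x^\star}^2\ge\frac{L\|\bar a\|^2\ip y{x-x^\star}^2}{8J\bar w}.
\]
A positive $\delta$ changes $\sqrt{f(x)/N}$ by at most $\delta\sqrt{LJ/2}$. Now apply Lemma~\ref{lem:hide}, whose proof does not use $\ell>0$, and let $\delta\to0$. This yields
\[
\alpha\ge\frac{\sigma LR^2}{32J^2}=\frac{(\chi-1)\alpha}{32(S+2)^2},
\]
which is Part~2.
\end{proof}

\end{document}
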